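# An elementary proof of bootstrap inconsistency for the Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Kosorok's theorem that the nonparametric bootstrap is inconsistent for the Grenander estimator at an interior point. The proof rests on the inequalities of Doob and Cauchy–Schwarz, and it uses no limit theorem for the estimator or for its bootstrap version. It shows that the standardized bootstrap distribution is as concentrated at zero as we please, with probability bounded away from zero. A second application of the method shows that this distribution has no weak limit in probability, a conclusion that Sen, Banerjee and Woodroofe reached partly by simulation.

## 1. Introduction

Let $X_1,\ldots,X_n$ be an i.i.d. sample from a non-increasing density $f$ on $[0,1]$. The estimator $\hat f_n$ of Grenander [6] is the left derivative of the least concave majorant of the empirical distribution function $\mathbb F_n$. At an interior point $t$ where the derivative $\dot f(t)$ is negative, Prakasa Rao [10] showed that $n^{1/3}(\hat f_n(t)-f(t))$ converges in distribution to $c(t)\mathbb C$. Here

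$$c(t)=|4\dot f(t)f(t)|^{1/3},\qquad \mathbb C=\operatorname*{arg\,max}_{s\in\mathbb R}\{\mathbb Z(s)-s^2\},$$

and $\mathbb Z$ is a standard two-sided Brownian motion. The main theorem of Kosorok [9], his Theorem 2.1, says that the nonparametric bootstrap does not reproduce this limit.

The proofs known to us all pass through cube root asymptotics for the bootstrapped estimator $\hat f_n^*$. Kosorok [9] shows that consistency would make the bootstrap error and the estimation error asymptotically independent. Their standardized sum would then have a limit with twice the variance of $c(t)\mathbb C$, whereas its actual limit is $2^{1/3}c(t)\mathbb C$. The work lies in this last limit theorem, whose empirical process proof is only indicated in [9]; see also Abrevaya and Huang [1]. Cattaneo, Jansson and Nagasawa [5, Theorem A.1] carry out the same plan for a large class of monotone estimators, using a switch relation and an argmax continuous mapping theorem. Sen, Banerjee and Woodroofe [12] use the Hungarian embedding and a localization of the concave majorant. They also argue that the bootstrap distribution has no limit in probability, and they point out that one step of that argument depends on simulation.

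Our proof computes no limiting distribution. We replace $f$ by its average on an interval of radius $Mn^{-1/3}$ around $t$. For data from the flattened density, both $\hat f_n(t)$ and $\hat f_n^*(t)$ lie within $O_P(M^{-1/2}n^{-1/3})$ of the flat level. When $M$ is large, the bootstrap distribution is therefore too narrow. But flattening moves the density by only $O(1/n)$ in $\chi^2$ divergence. So the bootstrap distribution is also too narrow under $f$, with probability bounded away from zero.

The ingredients are familiar. The faster convergence of $\hat f_n$ on flat regions was studied by Carolan and Dykstra [3]. Martingale bounds for the Grenander estimator appear in Groeneboom, Hooghiemstra and Lopuhaä [7] and, on flat regions, in Jankowski [8]. The change of measure is an instance of Le Cam's contiguity, and local monotone alternatives are a standard source of lower bounds (see, for example, Cator [4]). Beran [2] connected bootstrap consistency with the behavior of an estimator under local alternatives in parametric models. Our contribution is to combine these ideas so that the asymptotic theory is no longer needed.

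Section 2 contains the complete proof of inconsistency, under the assumptions of [9]. Section 3, which is not needed for that proof, rules out every other limit. Section 4 discusses the scope of the method.

## 2. Pointwise inconsistency

The assumptions of [9] are as follows:

A1. $f$ is non-increasing on $[0,1]$ and $f(0)<\infty$.

A2. $f$ is differentiable on $(0,1)$, and $\lambda\le|\dot f|\le L$ there for some constants $0<\lambda\le L<\infty$.

Fix $t\in(0,1)$. The assumptions make $f$ positive on $(0,1)$, so $c(t)>0$.

We use the same letter for a probability measure and its distribution function, and write $|A|$ for the length of an interval $A$. For a probability measure $H$ with finite support in $(0,1)$, let $S(H)$ be the left derivative at $t$ of the least concave majorant of $H$ on $[0,1]$. Then

$$\hat f_n(t)=S(\mathbb F_n),\qquad \hat f_n^*(t)=S(\mathbb F_n^*),\qquad \mathbb F_n^*=\sum_{i=1}^nW_i\delta_{X_i},$$

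where $(nW_1,\ldots,nW_n)$ is multinomial with $n$ trials and equal cell probabilities, and is independent of the data $\mathcal X_n=(X_1,\ldots,X_n)$. Since each $nW_i$ has mean 1 and variance at most 1,

$$\mathrm E\sum_{i=1}^nW_i^2\le\frac2n.\tag{2.1}$$

Put $\Delta_n^*=n^{1/3}(\hat f_n^*(t)-\hat f_n(t))$. As in [9], the bootstrap is called consistent if

$$\sup_\phi\big|\mathrm E[\phi(\Delta_n^*)\mid\mathcal X_n]-\mathrm E\phi(c(t)\mathbb C)\big|\to0$$

in probability, where $\phi$ ranges over the 1-Lipschitz functions from $\mathbb R$ to $[-1,1]$. We need only $\phi(x)=|x|\wedge1$, and we set

$$D_n=\mathrm E\big[\,|\Delta_n^*|\wedge1\mid\mathcal X_n\big].$$

This is a finite weighted average over the possible resamples. It is thus a Borel function of the data whose definition does not involve $f$.

**Theorem 2.1.** *Assume A1–A2. For every $t\in(0,1)$ and every $\epsilon>0$,*

$$\liminf_{n\to\infty}\mathrm P(D_n\le\epsilon)>0.\tag{2.2}$$

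*Consequently, the conditional law of $\Delta_n^*$ given the data does not converge in probability to the law of $c(t)\mathbb C$.*

The proof uses one finite-sample bound, which applies to the original and the bootstrapped estimator alike. Its first step is a form of the min–max formula of isotonic estimation (Robertson, Wright and Dykstra [11]). Its second step is a weighted form of the classical reverse martingale $\mathbb F_n/F$ (Shorack and Wellner [13]). We prove both.

**Lemma 2.1.** *Let $0<h<t\wedge(1-t)$, and let $X_1,\ldots,X_n$ be i.i.d. from a non-increasing density $g$ on $[0,1]$ that equals a constant $a>0$ on $[t-h,t+h]$. Let $H=\sum_iw_i\delta_{X_i}$, where the $w_i$ are nonnegative constants with sum 1. Then*

$$\mathrm E(S(H)-a)^2\le\frac{8a}{h}\sum_iw_i^2.$$

*Proof.* Consider the two nested families of intervals

$$\mathcal A=\{(t-h,v]:t\le v\le1\},\qquad\mathcal B=\{(u,t+h]:0\le u<t\}.$$

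The least concave majorant of $H$ is piecewise linear and meets $H$ at its vertices. Extending the piece immediately to the left of $t$ gives a line of slope $S(H)$ that lies above $H$ on $[0,1]$ and meets it at points $u<t\le v$. Hence

$$H(v)-H(t-h)\ge S(H)(v-t+h),\qquad H(t+h)-H(u)\le S(H)(t+h-u),$$

and so

$$S^-(H)\equiv\inf_{B\in\mathcal B}\frac{H(B)}{|B|}\ \le\ S(H)\ \le\ \sup_{A\in\mathcal A}\frac{H(A)}{|A|}\equiv S^+(H).\tag{2.3}$$

Let $G$ be the law with density $g$, and put $R(A)=H(A)/G(A)$. We have $g\le a$ on each $A\in\mathcal A$ and $g\ge a$ on each $B\in\mathcal B$. Thus $H(A)/|A|\le aR(A)$ and $H(B)/|B|\ge aR(B)$, which gives

$$a-Z\le S^-(H)\le S^+(H)\le a+Z,\qquad Z\equiv a\sup_{A\in\mathcal A\cup\mathcal B}|R(A)-1|.\tag{2.4}$$

To bound $Z$, take intervals $A_1\supset\cdots\supset A_k$ from one of the two families. Let $\mathcal F_j$ be generated by the indicators $\mathbf 1\{X_i\in A_l\}$ with $i\le n$ and $l\le j$. Then

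$$\mathrm P(X_i\in A_{j+1}\mid\mathcal F_j)=\mathbf 1\{X_i\in A_j\}\frac{G(A_{j+1})}{G(A_j)},$$

so $R(A_1),\ldots,R(A_k)$ is a martingale with mean 1. Doob's $L_2$ inequality and the bound $G(A_k)\ge ah$ yield

$$\mathrm E\max_{j\le k}(R(A_j)-1)^2\le4\operatorname{var}R(A_k)=4\,\frac{1-G(A_k)}{G(A_k)}\sum_iw_i^2\le\frac4{ah}\sum_iw_i^2.$$

In each family $R$ is right-continuous in the free endpoint, so the supremum may be taken over rational values of that endpoint. By monotone convergence, the bound therefore holds for the supremum over the whole family. Adding the bounds for $\mathcal A$ and $\mathcal B$, we obtain

$$\mathrm EZ^2\le\frac{8a}{h}\sum_iw_i^2.\tag{2.5}$$

Finally, $|S(H)-a|\le Z$ by (2.3) and (2.4). $\square$

*Proof of Theorem 2.1.* Let $M=192f(0)/\epsilon^2$, $h=Mn^{-1/3}$ and $I=[t-h,t+h]$. Take $n$ so large that $I\subset(0,1)$ and $f\ge f(t)/2$ on $I$. Let $a$ be the average of $f$ over $I$, and let $g$ equal $a$ on $I$ and $f$ elsewhere. Then $g$ is a non-increasing density, and $0<a\le f(0)$.

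Let $\mathrm Q$ be the law under which the data are i.i.d. from $g$ and the bootstrap weights are drawn independently as before. Apply Lemma 2.1 to $\mathbb F_n$ and, conditionally on the weights, to $\mathbb F_n^*$. By (2.1),

$$\mathrm E_{\mathrm Q}(\Delta_n^*)^2\le2n^{2/3}\,\frac{8a}{h}\left(\frac1n+\frac2n\right)=\frac{48a}{M}\le\frac{\epsilon^2}4.$$

Hence $\mathrm E_{\mathrm Q}D_n\le\mathrm E_{\mathrm Q}|\Delta_n^*|\le\epsilon/2$, and Markov's inequality gives $\mathrm Q(D_n\le\epsilon)\ge1/2$.

We now return to $\mathrm P$. Since $|g-f|\le L|I|$ on $I$,

$$\int_0^1\frac{g^2}f=1+\int_I\frac{(g-f)^2}f\le1+\frac{2L^2|I|^3}{f(t)}.\tag{2.6}$$

We have $d\mathrm Q/d\mathrm P=\prod_ig(X_i)/f(X_i)$ and $|I|^3=8M^3/n$. The Cauchy–Schwarz inequality therefore gives

$$\frac14\le\mathrm Q(D_n\le\epsilon)^2\le\mathrm P(D_n\le\epsilon)\left(\int_0^1\frac{g^2}f\right)^n\le\mathrm P(D_n\le\epsilon)\exp\left\{\frac{16L^2M^3}{f(t)}\right\}.$$

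This proves (2.2).

Consistency would force $D_n\to d\equiv\mathrm E(|c(t)\mathbb C|\wedge1)$ in probability. Here $d>0$, because $\mathbb C\ne0$ on the event $\{\mathbb Z(1)>1\}$. This contradicts (2.2) with $\epsilon=d/2$. $\square$

## 3. Nonexistence of a limit

The only nonrandom limit compatible with (2.2) is the point mass at zero. We now exclude it, together with all random limits. The samples are taken to be the initial segments of one i.i.d. sequence.

**Theorem 3.1.** *Assume A1–A2. For every $t\in(0,1)$, the conditional law of $\Delta_n^*$ given the data has no weak limit in probability, random or nonrandom.*

The additional observation needed is that data points omitted from the resample affect $\hat f_n$ but not $\hat f_n^*$. Flattening their density at a different level pulls the two estimators apart.

**Lemma 3.1.** *Under A1–A2, $\liminf_{n\to\infty}\mathrm ED_n>0$.*

*Proof.* Choose $M$ so large that $\lambda M\ge1$ and $96f(0)/M\le1/64$. Put $h=Mn^{-1/3}$, and let

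$$I_0=[t-h,t+3h],\qquad I_1=[t-h,t+h].$$

Take $n\ge2$ so large that $I_0\subset(0,1)$ and $f\ge f(t)/2$ on $I_0$. For $j=0,1$, obtain $g_j$ from $f$ by replacing it on $I_j$ with its average $a_j$ over $I_j$. Both densities satisfy the conditions of Lemma 2.1, and

$$a_1-a_0=\frac1{4h}\int_{t-h}^{t+h}\{f(x)-f(x+2h)\}\,dx\ge\lambda h\ge n^{-1/3}.\tag{3.1}$$

Define a new joint law $\mathrm Q$ of the weights and the data as follows. The weights $W=(W_1,\ldots,W_n)$ have their usual distribution. Given $W$, the $X_i$ are independent, with density $g_0$ if $W_i=0$ and density $g_1$ if $W_i>0$. Call these observations group 0 and group 1. Let $p_j$ be the fraction of the sample in group $j$, and let $H_j$ be that group's empirical distribution. Then $\mathbb F_n=p_0H_0+p_1H_1$. Here and below, terms belonging to an empty group are omitted.

The inequalities (2.3) are deterministic, and $S^+$ is convex and $S^-$ concave in $H$. Applying (2.4) and (2.5) to each group, conditionally on $W$, we obtain variables $Z_0,Z_1$ such that

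$$|\hat f_n(t)-p_0a_0-p_1a_1|\le p_0Z_0+p_1Z_1,\qquad\mathrm E_{\mathrm Q}[(p_jZ_j)^2\mid W]\le\frac{8a_jp_j}{nh}\le\frac{8f(0)}{nh}.$$

The measure $\mathbb F_n^*$ charges only group 1, so Lemma 2.1 and (2.1) give $\mathrm E_{\mathrm Q}(\hat f_n^*(t)-a_1)^2\le16f(0)/(nh)$. Combining the three error terms,

$$\mathrm E_{\mathrm Q}\big\{\Delta_n^*-n^{1/3}p_0(a_1-a_0)\big\}^2\le3n^{2/3}\,\frac{(8+8+16)f(0)}{nh}=\frac{96f(0)}M\le\frac1{64}.$$

By (3.1) and the Lipschitz property of $x\mapsto|x|\wedge1$, it follows that

$$\mathrm E_{\mathrm Q}(|\Delta_n^*|\wedge1)\ge\mathrm E_{\mathrm Q}\,p_0-\frac18=\left(1-\frac1n\right)^n-\frac18\ge\frac18.$$

Under $\mathrm P$ and given $W$, the ratio $d\mathrm Q/d\mathrm P$ is a product of $n$ independent factors. The second moment of each is bounded by (2.6) with $|I|\le4h$. Hence $\mathrm E(d\mathrm Q/d\mathrm P)^2\le\exp\{128L^2M^3/f(t)\}$. Since $\mathrm E[(|\Delta_n^*|\wedge1)^2]\le\mathrm ED_n$, the Cauchy–Schwarz inequality yields

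$$\frac1{64}\le\mathrm ED_n\cdot\exp\left\{\frac{128L^2M^3}{f(t)}\right\}.\qquad\square$$

*Proof of Theorem 3.1.* If the conditional law had a weak limit in probability, $D_n$ would converge in probability to some random variable $D$. As in Sen, Banerjee and Woodroofe [12, Section 3.1], we use the Hewitt–Savage law: a measurable function of an i.i.d. sequence that is invariant under finite permutations is almost surely constant. Each $D_n$ is symmetric in $X_1,\ldots,X_n$, so this law applies to the upper limit of $D_n$ along an almost surely convergent subsequence. Thus $D$ is almost surely constant, and (2.2) forces the constant to be zero. Bounded convergence then gives $\mathrm ED_n\to0$, contrary to Lemma 3.1. $\square$

## 4. Discussion and open questions

The proof of (2.2) uses A2 only to ensure that $f$ is positive and Lipschitz near $t$. It also uses little about the weights. After a change in $M$, it applies to any nonnegative weights that sum to 1, are independent of the data, and satisfy $\mathrm E\sum_iW_i^2=O(1/n)$. The Bayesian bootstrap, for which this expectation equals $2/(n+1)$, is therefore inconsistent as well.

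The argument also shows where a smaller resample size $m$ helps. Making the bound for $m^{1/3}(\hat f_m^*(t)-\hat f_n(t))$ small requires a flat interval whose radius $h$ is a large multiple of $m^{-1/3}$. The change of measure requires $nh^3=O(1)$. These requirements conflict when $m/n\to0$, in agreement with the positive results for the $m$ out of $n$ bootstrap in [12].

Because it identifies no limit, our method does not recover the factor $2^{1/3}$ of [9], nor does it give the asymptotic coverage of bootstrap intervals. We have also not treated resampling from $\hat f_n$, the other inconsistent scheme studied in [12]. Finally, the proof bounds the left side of (2.2) below by $\frac14\exp(-K\epsilon^{-6})$, with $K$ depending only on $f$ and $t$. We do not know whether the exponent 6 is sharp as $\epsilon\downarrow0$.
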